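\documentclass[]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Jf}{\mathfrak{J}}
\newcommand{\Jred}{\mathfrak{J}_{red}}
\newcommand{\Lf}{\mathfrak{L}}

\title{The Projection Form of the Reduced Canonical Polyadic Functional\\
from One Orthogonal Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Kindermann and Navasca on the least-squares
functional of the canonical polyadic (CP) decomposition of a real third-order tensor.
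The theorem states that, after one factor matrix is eliminated, the functional is a
weighted sum of squared distances from certain eigenvectors to the Khatri-Rao range of
the other two factors. Our proof splits the residual tensor into pairwise orthogonal
terms and applies the Pythagorean theorem. It uses no normal equations, pseudo-inverses
or traces, needs no rank assumption, and produces the optimal factor at the same time.
The Rayleigh quotient form of the functional and, for a nonzero tensor, the bounds for
the Centroid Projection algorithm follow in a few lines.
\end{abstract}

\section{Introduction}

The canonical polyadic (CP) decomposition goes back to Hitchcock \cite{Hitch}. Carroll
and Chang \cite{CC} and Harshman \cite{Harshman} made it a tool of data analysis; see
\cite{Kolda} for a survey. To fit a sum of $R$ rank-one terms to a tensor
$\mathcal{T}\in\R^{I\times J\times K}$, one seeks small values of
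\begin{equation}\label{obj}
\Jf(\m A,\m B,\m C)=\frac12\Big\|\mathcal{T}-\sum_{r=1}^R
\m a_r\circ\m b_r\circ\m c_r\Big\|_F^2 ,
\end{equation}
where $\m a_r,\m b_r,\m c_r$ are the columns of the factor matrices
$\m A\in\R^{I\times R}$, $\m B\in\R^{J\times R}$ and $\m C\in\R^{K\times R}$.

Kindermann and Navasca \cite{KN} studied the reduced functional
\begin{equation}\label{red}
\Jred(\m B,\m C)=\inf_{\m A\in\R^{I\times R}}\Jf(\m A,\m B,\m C).
\end{equation}
Their main theorem \cite[Theorem 3.14]{KN} writes $\Jred$ as a weighted sum of squared
distances to the span of the matrices $\m b_r\circ\m c_r$. Their explanation of swamping,
their bounds and their Centroid Projection algorithm all rest on it. The proof in
\cite{KN} passes through four auxiliary results (Lemma 3.1, Proposition 3.4 and
Lemmas 3.5 and 3.13). It solves the normal equations by a pseudo-inverse, substitutes
the solution into \eqref{obj}, converts the result to a trace, and simplifies that trace
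with the singular value decomposition (SVD) of the Khatri-Rao product of $\m B$ and
$\m C$. The work was later published as \cite{KN14}. Our numbering and comparisons refer
to the preprint only; we have not compared with the proofs in the journal version.

Closely related computations are standard in other fields. The elimination of linear
unknowns is the variable projection method of Golub and Pereyra \cite{GP}. Combined with
a trace identity, it is used in subspace fitting \cite{VO} and in low-rank approximation
\cite[Sections 2.2 and 2.4]{Nouy}. It gives the shortest other route to the theorem that
we know, which we recall in Remark~\ref{compare}. We borrow two ideas. The expansion
\eqref{expand} below is the SVD of an unfolding of $\mathcal{T}$, as in \cite{HOSVD}.
Using such an expansion to turn a data error into an eigenvalue-weighted sum is the idea
behind the error formulas for the proper orthogonal decomposition \cite{Singler,LS}.

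In this paper, we expand $\mathcal{T}$ in the eigenvectors \emph{before} minimizing.
The residual then falls into pairwise orthogonal terms, only one of which depends on
$\m A$, and that term can be made zero. No least-squares problem remains to be solved.
This proves the theorem for every real tensor and all $\m B,\m C$ in
Section~\ref{sec:proj}. The Rayleigh quotient form, from which the original proof
derives the theorem, becomes a corollary. Section~\ref{sec:bounds} recovers the bounds
of \cite{KN} for $\mathcal{T}\ne0$. The results are those of Kindermann and Navasca;
our contribution is the shorter argument.

\section{Preliminaries}

Vectors, matrices and third-order tensors are written as $\m a$, $\m X$ and
$\mathcal{T}$. All are real and carry the entrywise inner product
$\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_F$. The slices of $\mathcal{T}$ are the
matrices $\m T_i=(t_{ijk})_{j,k}\in\R^{J\times K}$, $i=1,\dots,I$. Outer products are
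given by $(\m b\circ\m c)_{jk}=b_jc_k$ and $(\m a\circ\m X)_{ijk}=a_ix_{jk}$, so that
\begin{equation}\label{prod}
\langle\m a\circ\m X,\ \m a'\circ\m X'\rangle
=\langle\m a,\m a'\rangle\,\langle\m X,\m X'\rangle .
\end{equation}

\begin{definition}[Khatri-Rao range]
For $\m B\in\R^{J\times R}$ and $\m C\in\R^{K\times R}$, let
\[
\KR(\m B,\m C)=\operatorname{span}\{\m b_1\circ\m c_1,\dots,\m b_R\circ\m c_R\}
\subset\R^{J\times K}.
\]
The Frobenius distance from a matrix $\m V$ to this subspace is denoted by
$\dist(\m V,\KR(\m B,\m C))$.
\end{definition}

\begin{definition}[Gram operator]
The symmetric operator $\m M$ on $\R^{J\times K}$ is given by
\begin{equation}\label{gram}
\m M\m X=\sum_{i=1}^I\langle\m T_i,\m X\rangle\,\m T_i .
\end{equation}
We fix an arbitrary orthonormal basis $\m V_1,\dots,\m V_{JK}$ of $\R^{J\times K}$ with
$\m M\m V_l=\lambda_l\m V_l$.
\end{definition}

In the standard basis, $\m M$ has the entries $\sum_i t_{ijk}t_{ij'k'}$. It is therefore
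the matrix $\m M$ of \cite{KN}, and the $\m V_l$ are the matricized eigenvectors denoted
there by $\bar{\m V}_l$. Sums over $l$ run from $1$ to $JK$.

\section{The reduced functional}

\subsection{Projection form}\label{sec:proj}

\begin{theorem}[{\cite[Theorem 3.14]{KN}}]\label{main}
For all $\mathcal{T}\in\R^{I\times J\times K}$, $\m B\in\R^{J\times R}$ and
$\m C\in\R^{K\times R}$, the infimum in \eqref{red} is attained, and
\begin{equation}\label{formula}
\Jred(\m B,\m C)=\frac12\sum_{l}\lambda_l\,
\dist\big(\m V_l,\KR(\m B,\m C)\big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\m w_l\in\R^I$ have the entries $\langle\m T_i,\m V_l\rangle$. Expanding each slice
in the basis $(\m V_l)$ and using \eqref{gram} gives
\begin{equation}\label{expand}
\mathcal{T}=\sum_l\m w_l\circ\m V_l,\qquad
\langle\m w_l,\m w_m\rangle=\langle\m M\m V_l,\m V_m\rangle=\lambda_l\delta_{lm}.
\end{equation}
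Write $\m V_l=\m Y_l+\sum_r\mu_{lr}\,\m b_r\circ\m c_r$ with
$\m Y_l\perp\KR(\m B,\m C)$, so that $\|\m Y_l\|_F$ is the distance in \eqref{formula}.
Put $\tilde{\m a}_r=\sum_l\mu_{lr}\m w_l$. Then, for every $\m A$,
\begin{equation}\label{split}
\mathcal{T}-\sum_r\m a_r\circ\m b_r\circ\m c_r
=\sum_l\m w_l\circ\m Y_l+\mathcal{E},\qquad
\mathcal{E}=\sum_r(\tilde{\m a}_r-\m a_r)\circ\m b_r\circ\m c_r .
\end{equation}
By \eqref{prod}, the tensors $\m w_l\circ\m Y_l$ are orthogonal to each other because the
$\m w_l$ are, and orthogonal to $\mathcal{E}$ because $\m Y_l\perp\m b_r\circ\m c_r$.
Hence
\begin{equation}\label{pyth}
2\,\Jf(\m A,\m B,\m C)=\sum_l\lambda_l\|\m Y_l\|_F^2+\|\mathcal{E}\|_F^2 .
\end{equation}
Only the last term depends on $\m A$, and it vanishes for $\m a_r=\tilde{\m a}_r$.
\end{proof}

The proof involves no division and no inverse. Thus zero or repeated eigenvalues and
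linearly dependent matrices $\m b_r\circ\m c_r$ need no separate treatment; in the
dependent case any choice of the $\mu_{lr}$ will do. Identity \eqref{pyth} also describes
all optimal factors: they are exactly the $\m A$ for which $\mathcal{E}=0$.

\begin{remark}\label{compare}
Let $\m Q$ be the orthogonal projector onto $\KR(\m B,\m C)^\perp$. The variable
projection route mentioned in the introduction reads
\[
2\,\Jred(\m B,\m C)=\sum_i\|\m Q\m T_i\|_F^2=\operatorname{Tr}(\m Q\m M)
=\sum_l\lambda_l\|\m Q\m V_l\|_F^2 .
\]
It first solves the least-squares problem for the slices. It then needs a second
argument, the evaluation of one trace in two ways, to pass from the slices to the
eigenvectors. The splitting \eqref{split} does both jobs at once, without an
intermediate formula for $\Jred$. The underlying geometry is the same, and the saving
over this route is much smaller than the saving over the proof in \cite{KN}.
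\end{remark}

\begin{remark}
We never used that $\m b_r\circ\m c_r$ has rank one. The proof holds word for word when
$\R^{J\times K}$ is replaced by any finite-dimensional real inner product space and the
$\m b_r\circ\m c_r$ by any $R$ of its elements. Choosing
$\m b_r\circ\m c_r\circ\m d_r\circ\cdots$ gives the higher-order version indicated in
\cite[Remark 3.17]{KN}.
\end{remark}

\subsection{Rayleigh quotient form}

By \eqref{expand} and \eqref{prod},
\begin{equation}\label{mass}
\lambda_l=\|\m w_l\|_F^2\ge0,\qquad \sum_l\lambda_l=\|\mathcal{T}\|_F^2 .
\end{equation}

\begin{corollary}[{\cite[Lemma 3.5 and Theorem 3.6]{KN}}]
For every orthonormal basis $\m U_1,\dots,\m U_{\bar R}$ of $\KR(\m B,\m C)$,
\[
\Jred(\m B,\m C)=\frac12\Big(\|\mathcal{T}\|_F^2
-\sum_{r=1}^{\bar R}\langle\m U_r,\m M\m U_r\rangle\Big).
\]
In particular, $(\m B,\m C)$ is within $\varepsilon\ge0$ of the infimum of $\Jred$ if and
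only if the sum on the right is within $2\varepsilon$ of its supremum over orthonormal
bases of Khatri-Rao ranges with the given $R$.
\end{corollary}

\begin{proof}
Insert $\dist(\m V_l,\KR(\m B,\m C))^2=1-\sum_r\langle\m V_l,\m U_r\rangle^2$ into
\eqref{formula}. Then use \eqref{mass} and
$\sum_l\lambda_l\langle\m V_l,\m U_r\rangle^2=\langle\m U_r,\m M\m U_r\rangle$.
\end{proof}

\section{Bounds and the centroid solution}\label{sec:bounds}

For $\m V\in\R^{J\times K}$, let $s_R(\m V)$ be the sum of the squares of its $R$ largest
singular values, or of all of them if $R>\min(J,K)$. We use the Eckart-Young theorem
\cite{EY}:
\begin{equation}\label{ey}
\min_{\operatorname{rank}\m X\le R}\|\m V-\m X\|_F^2=\|\m V\|_F^2-s_R(\m V),
\end{equation}
and the minimum is attained by truncating an SVD of $\m V$ to its $R$ leading terms.

Assume $\Lambda:=\|\mathcal{T}\|_F^2>0$. Following \cite{KN}, define the centroid matrix
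and the dominating functional by
\[
\m V^C=\frac1\Lambda\sum_l\lambda_l\m V_l,\qquad
\Lf(\m B,\m C)=\frac12\min_{\m X\in\KR(\m B,\m C)}
\sum_l\lambda_l\|\m V_l-\m X\|_F^2 .
\]
Both refer to the eigenbasis fixed above. The factor $\frac12$ is absent from the
definition of $\Lf$ in \cite{KN} but present in the computations there. Let the columns
of $\m B_C$ and $\m C_C$ be the $R$ leading left and right singular vectors in an SVD of
$\m V^C$. If $R>\min(J,K)$, take the first $\min(J,K)$ pairs and pad with zero columns.

\begin{theorem}[{\cite[Corollaries 4.1, 4.2, 4.5 and Theorem 4.3]{KN}}]
If $\mathcal{T}\neq0$, then $(\m B_C,\m C_C)$ minimizes $\Lf$, and
\begin{equation}\label{chain}
\frac12\sum_l\lambda_l\big(1-s_R(\m V_l)\big)
\le\inf_{\m B,\m C}\Jred(\m B,\m C)
\le\Jred(\m B_C,\m C_C)
\le\Lf(\m B_C,\m C_C)=\frac\Lambda2\big(1-s_R(\m V^C)\big).
\end{equation}
Consequently,
\[
0\le\Jred(\m B_C,\m C_C)-\inf_{\m B,\m C}\Jred(\m B,\m C)
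\le\frac12\Big(\sum_l\lambda_l\,s_R(\m V_l)-\Lambda\,s_R(\m V^C)\Big).
\]
\end{theorem}

\begin{proof}
Every element of a Khatri-Rao range has rank at most $R$, so \eqref{formula},
\eqref{mass} and \eqref{ey} give the first inequality in \eqref{chain}. The second is
trivial. The third follows from \eqref{formula}, since
$\dist(\m V_l,\KR(\m B,\m C))\le\|\m V_l-\m X\|_F$ for all $\m X\in\KR(\m B,\m C)$.

Expanding the squares and using \eqref{mass}, we find
\[
\sum_l\lambda_l\|\m V_l-\m X\|_F^2
=\Lambda\big(1-\|\m V^C\|_F^2+\|\m V^C-\m X\|_F^2\big).
\]
By \eqref{ey}, the right side is at least $\Lambda(1-s_R(\m V^C))$ whenever
$\operatorname{rank}\m X\le R$. Equality holds for the truncated SVD of $\m V^C$, which
lies in $\KR(\m B_C,\m C_C)$. Thus $(\m B_C,\m C_C)$ minimizes $\Lf$, with the value
stated in \eqref{chain}. Subtracting the two ends of \eqref{chain} gives the last
assertion.
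\end{proof}

\end{document}
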